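\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}

\title{An Elementary Proof of Maximal Expressiveness\\
for Multiscale Graph-based Protein Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) can process a protein in two stages, first inside
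each secondary structure motif and then across motifs. Wang et al.\ showed that
such a network, run with injective layers on sparse SCHull graphs, separates
generic proteins that are not related by a rigid motion. Their proof invokes an
earlier expressiveness theorem for SCHull graphs at both stages. We give a short
proof that uses neither this theorem nor any rigidity theorem for polyhedra. It
rests on two observations. (1) If two motifs have the same embedding, a
piecewise orthogonal map carries one to the other. This map increases no
distance, and the two sums of squared distances agree, so the motifs are
congruent. (2) The motion that aligns the frames of corresponding motifs is
constant along the edges of a connected graph, so it aligns the whole protein.
The argument never uses dihedral angles, and only one of the two proteins has to
be generic.
\end{abstract}

\section{Introduction}
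\label{sec:intro}

Graph-based models of proteins have to balance cost against geometric
information. A sparse graph makes message passing cheap, but it records few of
the pairwise distances, so different structures may receive the same output.
Wang et al.~\cite{wang2025multiscale} address this with a hierarchy of sparse
graphs: one for each secondary structure motif, and one that links the motifs.
Their main theorem \cite[Theorem~4.2]{wang2025multiscale} says that a two-stage
GNN with injective layers on this hierarchy distinguishes generic proteins up to
rigid motions.

However, the geometric core of that theorem lies outside its proof. The proof
applies the expressiveness theorem for SCHull graphs
\cite[Theorem~3.6]{wang2025schull} to the motif centers, applies it again in a
lemma that reconstructs two motifs at a time, and finishes by induction. The
imported theorem is the one-motif case of the result being proved. A
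simplification must therefore \emph{explain directly why so few measurements
determine a motif}.

\subsection{Our Contributions}
We prove the theorem from the definitions, using linear algebra and the basic
face structure of a convex polytope.
\begin{itemize}[leftmargin=*]
\item We show that the edge lengths of a SCHull graph, together with the
distances to the centroid, determine a generic point cloud. The proof consists
of one triangle inequality and one sum-of-squares identity. It involves the
convex hull of only one of the two clouds, so there are no faces to match and no
dihedral angles to compare. See Section~\ref{sec:graphs}.
\item We deduce the theorem for all depths and all motif sizes. The graph of
motifs needs no rigidity argument, and a single identity between frames replaces
the two-motif lemma and the induction. The conclusion is slightly stronger than
the original: a generic protein is separated from every protein not congruent to
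it, generic or not. See Section~\ref{sec:model}.
\end{itemize}

\subsection{Related Works}

\noindent{\bf Expressiveness of Sparse Geometric GNNs.}
The architecture and the theorem are due to \cite{wang2025multiscale}, and
SCHull graphs to \cite{wang2025schull}. Sverdlov and Dym~\cite{sverdlov2025}
related generic expressiveness to global rigidity. They recover a graph from one
round of messages by using its distinct edge lengths, and our
Lemma~\ref{lem:matching} is that argument with attributes carried along. Passing
relative frames along edges is an idea of Du et al.~\cite{du2023}. Normalizing a
point cloud by its frame is the subject of Baker et al.~\cite{baker2024}, and
this device also appears in \cite[Lemma~A.1]{wang2025multiscale}.

\medskip
\noindent{\bf Rigidity of Polytopes.}
The rigidity guarantee of \cite{wang2025schull} is based on edge lengths and
dihedral angles, the data studied classically by Stoker~\cite{stoker1968}. The
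work closest to our rigidity step is that of Winter~\cite{winter2024}. His
Theorem~4.7 shows that a convex polytope of given combinatorial type is
determined by its edge lengths and the distances from its vertices to an
interior point. That proof uses spectral properties of the Izmestiev matrix, as
does the recent short proof of Stoker's conjecture that grew out of
it~\cite{gortler2026}. Those results cover arbitrary faces, whereas we need only
triangles. Our sum-of-squares step is the one Winter uses for simplices
\cite[Theorem~2.1]{winter2024}, where every pair of vertices is an edge. To
reach the non-edges we use the folklore fact, familiar from paper folding, that
a continuous piecewise isometry of a convex set increases no distance. Our
contribution is to observe that these two facts suffice for SCHull graphs.

\subsection{Organization}
Section~\ref{sec:background} fixes definitions. Section~\ref{sec:graphs}
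describes the graphs and states their rigidity, and Section~\ref{sec:model}
states the main theorem. The complete proof is in
Appendix~\ref{appendix:proofs}. Appendix~\ref{appendix:frames}, which the proof
does not use, justifies a convention about frames.

\section{Background}
\label{sec:background}
This section recalls the setting of \cite{wang2025multiscale}.

\medskip
\noindent{\bf Point Clouds.}
A \emph{point cloud} is a finite nonempty multiset $\gP=\{(x_k,f_k)\}_{k=1}^n$
of positions $x_k\in\R^3$ with features $f_k$. A \emph{rigid motion} is an
element $h$ of the Euclidean group ${\rm E}(3)$, reflections included. It moves
the positions and leaves the features unchanged. Two clouds are \emph{identical
up to rigid motions} if $\gP'=h\gP$ for some $h$. A cloud is \emph{generic} if
no nonzero polynomial with rational coefficients vanishes at its $3n$
coordinates. Genericity is a standing hypothesis in
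\cite[Remark~2.2]{wang2025multiscale}.

\medskip
\noindent{\bf Message Passing GNNs.}
Take a finite simple graph with node features $a_k^{(0)}$, neighborhoods
$\gN_k$, and an attribute $e_{kl}$ for each ordered pair of adjacent nodes. A
GNN of depth $T$ computes
\begin{equation}\label{eq:gnn}
a_k^{(t+1)}=\operatorname{UPD}\Big(a_k^{(t)},\operatorname{AGG}
\lms (a_k^{(t)},a_l^{(t)},e_{kl})\mid l\in\gN_k\rms\Big),\qquad 0\le t<T,
\end{equation}
and outputs $\operatorname{readout}\lms a_k^{(T)}\rms_k$, where $\lms\cdot\rms$
is a multiset. We call the GNN \emph{maximally expressive} when
$\operatorname{UPD}$, $\operatorname{AGG}$ and $\operatorname{readout}$ are
injective.

\medskip
\noindent{\bf Local Frames.}
As in \cite[Appendices~A and~B]{wang2025multiscale}, each cloud has a
\emph{frame} $\gF(\gP)\in{\rm E}(3)$, made of an orthogonal matrix and the
centroid. The only property we need is that congruent clouds look the same in
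their own frames:
\begin{equation}\label{eq:frame}
\gP'=h\gP\quad\Longrightarrow\quad \gF(\gP')^{-1}\gP'=\gF(\gP)^{-1}\gP .
\end{equation}
This follows by substitution from the equivariance $\gF(h\gP)=h\gF(\gP)$
required in \cite{wang2025multiscale}. It follows equally from the relaxed form
used for symmetric clouds, $\gF(h\gP)=hs\gF(\gP)$ for some $s\in{\rm E}(3)$ with
$s\gP=\gP$. Thus motifs with at most three residues, which always have a mirror
symmetry, are covered.

\section{Hierarchical Graph Representations and Their Rigidity}
\label{sec:graphs}
We first describe the graphs and then state the two geometric facts we need.

\subsection{Construction of the Graphs}

\noindent{\bf SCHull Graph.}
For a cloud with centroid $\bar x$, put
\[
p_k=x_k-\bar x,\qquad r_k=\|p_k\|,\qquad u_k=p_k/r_k,\qquad
K=\operatorname{conv}\{u_1,\dots,u_n\}.
\]
The \emph{SCHull graph} \cite{wang2025schull} joins $k$ and $l$ when $[u_k,u_l]$
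is an edge of $K$. A single point gives a single node. Node $k$ has the feature
$(f_k,r_k)$. The attribute of an edge $kl$ consists of its \emph{length}
$\|x_k-x_l\|$ and a dihedral angle, which we will not use. For degenerate
clouds, any convention that gives a simple graph with these features and lengths
is allowed.

\medskip
\noindent{\bf Intra-Structural Graphs $\gG_i$.}
A \emph{protein} is a point cloud $\gP$ of residues, partitioned into nonempty
motifs $\gP_1,\dots,\gP_I$. In \cite{wang2025multiscale} the partition comes
from a secondary structure assignment; here it may be arbitrary. The graph
$\gG_i$ is the SCHull graph of $\gP_i$.

\medskip
\noindent{\bf Inter-Structural Graph $\gG$.}
Let $z_i$ be the centroid of $\gP_i$, and let $g_i=\gF(\gP_i)$. The graph $\gG$
is the SCHull graph of $z_1,\dots,z_I$, with the relative frame $g_i^{-1}g_j$
appended to the attribute $e_{ij}$. This element of ${\rm E}(3)$ is written
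$g_i^\top g_j$ in \cite{wang2025multiscale}.

\subsection{Rigidity of SCHull Graphs}
Genericity enters the proof only through the following lemma.

\begin{restatable}{lemma}{lemgeneric}\label{lem:generic}
A generic cloud of $n$ points has distinct pairwise distances and a connected
SCHull graph. If $n\le3$, the graph is complete. If $n\ge4$, then $K$ is a
three-dimensional polytope with $n$ vertices $u_1,\dots,u_n$, with triangular
facets, and with the origin in its interior.
\end{restatable}

The cones over these triangles fill $\R^3$, and the radii and edge lengths fix
the shape of each cone. A second cloud with the same measurements is therefore
obtained by folding space along the walls of the cones. Folding can only bring
points closer. But the radii also fix the sum of all squared distances, so no
pair actually gets closer. This is the idea behind the next statement.

\begin{restatable}{proposition}{proprigid}\label{prop:rigid}
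Let $x_1,\dots,x_n\in\R^3$ be generic, and let $x'_1,\dots,x'_n\in\R^3$ be
arbitrary. Suppose that $\|x'_k-\bar x'\|=\|x_k-\bar x\|$ for all $k$, and that
$\|x'_k-x'_l\|=\|x_k-x_l\|$ for every edge $kl$ of the SCHull graph of
$x_1,\dots,x_n$. Then some rigid motion maps $x_k$ to $x'_k$ for all $k$.
\end{restatable}

\section{Maximal Expressiveness of the Two-Stage GNN Architecture}
\label{sec:model}

The network $F$ of \cite{wang2025multiscale} consists of two GNNs of the form
\eqref{eq:gnn}. The first, $F_1$, has depth $T_1$ and computes an embedding
$s_i=F_1(\gG_i)$ of each motif. The second, $F_2$, has depth $T_2$ and runs on
$\gG$ with $s_i$ as the initial feature of node $i$. Its output is $F(\gP)$. Our
proof applies whether or not the radius $\|z_i-\bar z\|$ is appended to $s_i$.
We make the same assumption as \cite[Assumption~4.1]{wang2025multiscale}.

\begin{assumption}\label{assumption}
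Both $F_1$ and $F_2$ are maximally expressive.
\end{assumption}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $T_1,T_2\ge1$, and let Assumption~\ref{assumption} hold. If $\gP$ is a
generic protein and $\gP'$ is any protein with $F(\gP')=F(\gP)$, then $\gP$ and
$\gP'$ are identical up to rigid motions.
\end{restatable}

Taking $\gP'$ generic as well gives \cite[Theorem~4.2]{wang2025multiscale}. The
case of a single motif gives the SCHull theorem
\cite[Theorem~3.6]{wang2025schull}.

\begin{remark}
The proof only needs the conclusions of Lemma~\ref{lem:generic} for each motif
of $\gP$ and for the cloud of motif centers. These conditions can be checked on
a given structure. Unlike genericity, they can hold when the coordinates are
rational.
\end{remark}

\begin{remark}\label{rem:frames}
Section~2 of \cite{wang2025multiscale} introduces frames as orthogonal matrices,
while the construction and the proof in its appendices use frames in
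${\rm E}(3)$. We follow the appendices. Appendix~\ref{appendix:frames} shows
that the orthogonal parts alone would not suffice.
\end{remark}

\section{Concluding Remarks}
The expressiveness of the two-stage architecture has an elementary explanation.
Distinct edge lengths let one round of messages identify the edges. Inside a
motif, the triangles of the hull bound every distance from above, and the radii
force equality. Across motifs, relative frames on a connected graph leave only
one global motion free. In particular, the dihedral angles can be dropped from
both stages without affecting the guarantee. Like the original theorem, this
concerns injective layers and makes no claim about the accuracy of trained
networks.

\appendix

\section{Proofs}
\label{appendix:proofs}

\lemgeneric*
\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The case $n=1$ is trivial, so let $n\ge2$. The squared distances are distinct
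rational polynomials in the coordinates, and each $r_k^2$ is a nonzero one.
Hence the distances are distinct and the $u_k$ are defined. If $n=2$, then $K$
is a segment. If $n=3$, the points are not collinear and $p_1+p_2+p_3=0$, so the
$u_k$ are three distinct points of the unit sphere and $K$ is a triangle.

Let $n\ge4$. We claim that no four of the $u_k$, say $u_1,\dots,u_4$, are
affinely dependent. Otherwise the factor with all signs positive would vanish in
\[
\prod_{\varepsilon\in\{\pm1\}^4}
\det\begin{pmatrix}
p_1&p_2&p_3&p_4\\
\varepsilon_1r_1&\varepsilon_2r_2&\varepsilon_3r_3&\varepsilon_4r_4
\end{pmatrix}.
\]
This product is even in each $r_k$, so it is a rational polynomial in the
coordinates. It is not the zero polynomial: when $x_1,x_2,x_3$ are the standard
basis, $x_4=-x_1-x_2-x_3$, and all other points are $0$, its factors are
$\pm1\pm1\pm1\pm\sqrt3\ne0$. Genericity now gives the claim.

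Thus the $u_k$ are distinct, and $K$ is three-dimensional with triangular
facets. Every $u_k$ is a vertex, since all lie on the unit sphere. The origin is
interior because $\sum_k r_ku_k=0$ with every $r_k>0$. Finally, the graph is
connected because $\partial K$ is connected and any two facets that meet share a
vertex.
\end{proof}

\proprigid*
\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Put $p_k=x_k-\bar x$ and $p'_k=x'_k-\bar x'$, so that $\|p'_k\|=\|p_k\|=r_k$.
Norms and distances determine inner products, and families of vectors with equal
Gram matrices differ by an orthogonal map. Hence, for any set $J$ of indices:
\begin{itemize}
\item[($*$)] if $\|p'_k-p'_l\|=\|p_k-p_l\|$ for all $k,l\in J$, then some
$A_J\in{\rm O}(3)$ satisfies $A_Jp_k=p'_k$ for all $k\in J$.
\end{itemize}
It therefore suffices to show that all pairwise distances agree. For $n\le3$
this is the hypothesis, since the graph is complete. Let $n\ge4$.

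By Lemma~\ref{lem:generic}, the vertex set $J$ of a facet of $K$ is a triangle
of the graph, so ($*$) provides a map $A_J$. Let $C_J$ be the cone of
nonnegative combinations of the $p_k$ with $k\in J$, that is, the cone over this
facet. Since the origin is interior to $K$, these cones cover $\R^3$, and
$C_J\cap C_L$ is generated by the $p_k$ with $k\in J\cap L$. The maps $A_J$ and
$A_L$ agree on these generators. So there is a well-defined map
\[
\varphi:\R^3\to\R^3,\qquad \varphi=A_J\ \text{on } C_J,
\]
and $\varphi(p_k)=p'_k$ for every $k$.

The cones are closed and convex, so any segment $[p_k,p_l]$ can be cut into
finitely many subsegments, each inside one cone. The map $\varphi$ preserves the
distance between the ends of each subsegment. By the triangle inequality,
\begin{equation}\label{eq:short}
\|p'_k-p'_l\|\le\|p_k-p_l\|\qquad\text{for all }k,l.
\end{equation}
On the other hand, expanding the squares and using
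$\sum_kp_k=\sum_kp'_k=0$ gives
\[
\sum_{k,l}\|p'_k-p'_l\|^2=2n\sum_kr_k^2=\sum_{k,l}\|p_k-p_l\|^2 .
\]
Hence every inequality in \eqref{eq:short} is an equality.
\end{proof}

\thmmain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Primes denote the objects attached to $\gP'$. Each motif $\gP_i$ is generic. So
is the cloud $z_1,\dots,z_I$: averaging over disjoint groups is a surjective
rational linear map, so it pulls nonzero rational polynomials back to nonzero
rational polynomials. By Lemma~\ref{lem:generic}, each of the graphs
$\gG,\gG_1,\dots,\gG_I$ is connected and has distinct edge lengths.

Apply Lemma~\ref{lem:matching} below to $F_2$. After renumbering the motifs of
$\gP'$, we have $I'=I$, $s'_i=s_i$ for all $i$, and
$(g'_i)^{-1}g'_j=g_i^{-1}g_j$ for every edge $ij$ of $\gG$. The last equation
can be rewritten as
\[
g'_jg_j^{-1}=g'_ig_i^{-1}.
\]
Since $\gG$ is connected, the rigid motion $h=g'_ig_i^{-1}$ does not depend on
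$i$.

Next apply Lemma~\ref{lem:matching} to $F_1$. As $s'_i=s_i$, the residues of
$\gP'_i$ can be matched with those of $\gP_i$ so that the features, the radii,
and the lengths of all edges of $\gG_i$ agree. By
Proposition~\ref{prop:rigid}, $\gP_i$ and $\gP'_i$ are identical up to rigid
motions. Then \eqref{eq:frame} gives $(g'_i)^{-1}\gP'_i=g_i^{-1}\gP_i$, that is,
$\gP'_i=h\gP_i$. Taking the union over $i$ yields $\gP'=h\gP$.
\end{proof}

\begin{lemma}[cf.~\cite{sverdlov2025}]\label{lem:matching}
Let $H$ and $H'$ be finite simple attributed graphs whose edge attributes
include a length, the same in both directions. Suppose that the edges of $H$
have distinct lengths, and that a maximally expressive GNN of depth $T\ge1$ has
the same output on $H$ and $H'$. Then their nodes can be identified so that the
node features agree and every edge $kl$ of $H$ is an edge of $H'$ with
$e'_{kl}=e_{kl}$.
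\end{lemma}

\begin{proof}
Since $\operatorname{readout}$ is injective, we can identify the nodes so that
their final states agree. Since $\operatorname{UPD}$ and $\operatorname{AGG}$
are injective, going backwards through \eqref{eq:gnn} shows that each node $k$
has the same initial feature, and the same multiset
$\lms e_{kl}\mid l\in\gN_k\rms$, in both graphs. Let $kl$ be an edge of $H$, of
length $d$. The only nodes incident to an edge of length $d$ are $k$ and $l$, in
$H$ and therefore also in $H'$. In $H'$ some edge leaves $k$ with attribute
$e_{kl}$. It has length $d$, so its other end is $l$.
\end{proof}

\section{The Role of Translations in Local Frames}
\label{appendix:frames}

We justify Remark~\ref{rem:frames}. Let $R_i$ be the orthogonal part of $g_i$,
and suppose that the edges of $\gG$ carried $R_i^\top R_j$ in place of
$g_i^{-1}g_j$. Take a generic protein with $I\ge2$ motifs, each of at least four
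residues. Let $Q\ne{\rm Id}$ be a rotation with rational entries, which may be
arbitrarily close to the identity. Keep the partition, and rotate every motif
about its own centroid:
\[
\gP'_i=h_i\gP_i,\qquad h_i(x)=z_i+Q(x-z_i).
\]
This is an invertible rational linear change of the coordinates, so $\gP'$ is
generic.

The attributed graphs $\gG_i$ and the centers $z_i$ are unchanged. A motif has
distinct pairwise distances and affinely spans $\R^3$, so it has no nontrivial
symmetry. Hence \eqref{eq:frame} forces $g'_i=h_ig_i$. It follows that
$R'_i=QR_i$ and $(R'_i)^\top R'_j=R_i^\top R_j$, so the modified network
receives the same input from $\gP$ and $\gP'$.

Yet the two proteins are not congruent. For residues $k$ of $\gP_1$ and $l$ of
$\gP_2$,
\[
\|x'_k-x'_l\|^2=\|({\rm Id}-Q)(z_1-z_2)+Q(x_k-x_l)\|^2 .
\]
As a rational polynomial in the coordinates of $\gP$, this depends on each of
the six or more other residues of these two motifs. It therefore differs from
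every polynomial $\|x_a-x_b\|^2$. By genericity, the distance $\|x'_k-x'_l\|$
does not occur in $\gP$.

\end{document}
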